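# OPTIMAL APPROXIMATION AND A COMPLEXITY DICHOTOMY FOR INCONSISTENCY IN PROBABILISTIC DEPENDENCY GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how well the inconsistency of a probabilistic dependency graph (PDG) can be approximated in polynomial time when treewidth is unrestricted. For every language of uniformly positive beliefs with bounded arity, we give an algorithm that returns a lower bound and a sparse Bayesian network, and whose worst-case additive error is NP-hard to improve. We show that this optimal error lies between $\Omega(g/\log(1/g))$ and $g$, where $g$ is the worst-case gap of the relaxation that calibrates only single-variable marginals. A dichotomy follows: either this relaxation is exact on every PDG over the language, or inconsistency is NP-hard to approximate within a constant. For a single domain with arbitrary unary beliefs, we list the tractable languages. Apart from independent beliefs, only one family survives: ferromagnetic beliefs with a common odds ratio. The hardness statements use the recently announced Unique Games theorem. All other results are independent of it.

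## 1 INTRODUCTION

Probabilistic beliefs gathered from different sources rarely fit a single joint distribution. An agent that holds such beliefs needs to know how severe the conflict is and how best to reconcile it. Probabilistic dependency graphs (PDGs) (Richardson & Halpern, 2021) pose both questions as one optimization problem, whose value is the *inconsistency* of the beliefs.

The problem is NP-hard in general and tractable at bounded treewidth (Richardson et al., 2023). Anonymous (2027) reach much larger PDGs by running stochastic gradient descent over Bayesian networks (BNs). They note that their method does not certify its answer, and that the choice of network remains a limitation. They also mention a second route past treewidth, which is to relax the calibration constraints between marginals. This leaves a basic question: for which beliefs can either route succeed, and could another algorithm do better?

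We answer it for every *language*, meaning a set of conditional probability tables that may be placed on any hypergraph with any confidences. We first identify the best additive guarantee available in polynomial time, and attain it with a certified lower bound and a BN of bounded in-degree (Theorem 1). We then show that the simplest relaxation of calibration already comes within a logarithmic factor of this guarantee (Theorem 2). Thus a single PDG on which that relaxation is inexact makes its whole language hard to approximate (Corollary 3).

This turns a question about all algorithms into a question about couplings. We solve it completely when there is one domain and unary beliefs are unrestricted (Theorem 4), and we find further tractable languages when variables come in several sorts (Theorem 5). These classes have no bound on treewidth, degree, or the amount of conflict.

## 2 RELATED WORK

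To our knowledge, previous polynomial-time algorithms for PDG inconsistency require bounded treewidth (Richardson et al., 2023). For objectives that are *linear* in the local marginals, Thapper & Živný (2016) prove a dichotomy governed by the basic linear program. In the same setting, Raghavendra (2008) and Raghavendra & Steurer (2009) show that a semidefinite program is optimal under the Unique Games conjecture. Theorem 1 adapts their reduction and rounding to convex objectives. Theorem 2 appears to be new even for linear objectives. Its use of decaying correlations is closest to Brown-Cohen & Raghavendra (2015). Appendix A discusses these connections.

## 3 PRELIMINARIES

Logarithms are natural, $\Delta\mathcal V$ is the set of distributions on $\mathcal V$, and $\mathrm{TV}$ is total variation distance. We study observational inconsistency, so our PDGs have no structural arcs.

**Definition 1.** A *language* $\Gamma$ has finitely many *sorts*, each with a domain of between $2$ and $q$ values, and a set of conditional distributions (cpds) with sorted arguments. Each cpd has at least one target, at most $r$ arguments, and entries at least $\delta>0$.

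A *PDG $\mathcal M$ over $\Gamma$* has sorted variables $v$ with domains $\mathcal V_v$, and arcs $a$. Each arc applies a cpd $\mathbb P_a(T\mid S)\in\Gamma$ to distinct variables, with finite confidence $\beta_a\ge0$. The PDG is *normalized* if $\sum_a\beta_a=1$.

A language may be infinite. For instance, it may contain every cpd that obeys these bounds. In computational statements, input numbers are rational.

**Inconsistency.** Write $\mu_a$ for the marginal of a joint distribution $\mu$ on the variables of $a$. Define

$$\varphi_a(\nu)=\boldsymbol D\big(\nu(S,T)\,\big\|\,\mathbb P_a(T\mid S)\,\nu(S)\big),\qquad \mathrm{Inc}(\mu)=\sum_a\beta_a\varphi_a(\mu_a),\qquad \langle\!\langle\mathcal M\rangle\!\rangle=\min_\mu\mathrm{Inc}(\mu).$$

Each $\varphi_a$ is convex. With $L=\log(1/\delta)+2r\log q+3$, it satisfies

$$0\le\varphi_a\le L,\qquad|\varphi_a(\nu)-\varphi_a(\nu')|\le L\sqrt{\mathrm{TV}(\nu,\nu')}.\tag{1}$$

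Indeed, $\varphi_a=\mathrm H(S)-\mathrm H(S,T)-\mathbb E\log\mathbb P_a$. By Fano's inequality, a change of $t$ in total variation changes either entropy by at most $tr\log q+\frac32\sqrt t$.

Theorems 1 and 2 and Corollary 3 use only convexity, (1), and efficient evaluation of the costs. They hold for all local costs with those properties.

## 4 METHODOLOGY

We bound inconsistency from below by relaxing the requirement that the arc marginals come from one joint distribution. We bound it from above by rounding. The main idea is that rounding can be applied repeatedly, even to marginals that no joint distribution realizes, and that each application moves them toward realizability.

### 4.1 Two Relaxations

**Definition 2.** A *pseudomarginal* $\nu$ gives a distribution $\nu_a$ to each arc and a distribution $\pi_v$ to each variable, such that $\nu_a$ has marginal $\pi_v$ at each $v\in a$. Its cost is $\mathrm{Inc}(\nu)=\sum_a\beta_a\varphi_a(\nu_a)$.

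The *shadow* of $\nu_a$ is the centered Gaussian family $(Z_v)_{v\in a}$, with $Z_v\in\mathbb R^{\mathcal V_v}$, whose covariances are those of the one-hot encodings of the variables under $\nu_a$. We call $\nu$ *semidefinite* if all its shadows are marginals of one Gaussian family.

The covariance of $Z_v$ is $\Sigma(\pi_v)=\operatorname{diag}\pi_v-\pi_v\pi_v^\top$, whichever arc is used.

Let $\mathrm{loc}(\mathcal M)$ be the least cost of a pseudomarginal, and $\mathrm{sdp}(\mathcal M)$ the least cost of a semidefinite one. These are the usual local and semidefinite relaxations of the marginal polytope (Wainwright & Jordan, 2008). Both are convex programs of polynomial size for which the uniform distribution is relatively interior, so the ellipsoid method solves them to any accuracy. Clearly $\mathrm{loc}\le\mathrm{sdp}\le\langle\!\langle\cdot\rangle\!\rangle$. Taking suprema over normalized PDGs over $\Gamma$, set

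$$g_{\rm loc}=\sup_{\mathcal M}\big(\langle\!\langle\mathcal M\rangle\!\rangle-\mathrm{loc}(\mathcal M)\big),\qquad g_{\rm sdp}=\sup_{\mathcal M}\big(\langle\!\langle\mathcal M\rangle\!\rangle-\mathrm{sdp}(\mathcal M)\big).$$

### 4.2 Rounding to a Bayesian Network

**Definition 3.** Fix an integer $R$, a finite-valued random variable $Y$, and measurable maps $f_v$ into $\Delta\mathcal V_v$. On each arc, draw $R$ independent copies of the shadow, independently of $Y$, and collect them as the columns of matrices $\mathbf Z_v$. Then draw the values $X_v$ independently from $f_v(Y,\mathbf Z_v)$. The resulting arc distributions form a pseudomarginal, called a *rounding* of $\nu$.

**Lemma 1.** *Fix $\alpha,\varepsilon>0$. Let $\mathcal M$ be normalized, and let $\nu$ be a pseudomarginal with all entries at least $\alpha$.*

*(a) Some rounding of $\nu$ costs at most $\mathrm{Inc}(\nu)+g_{\rm sdp}+\varepsilon$.*

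*(b) If $\nu$ is semidefinite, a BN with incompatibility at most $\mathrm{Inc}(\nu)+g_{\rm sdp}+\varepsilon$ can be found in expected polynomial time. It has no latent variables, and its moral graph has treewidth bounded in terms of $\Gamma,\alpha,\varepsilon$.*

*(c) For arbitrary $\nu$, part (b) holds with $g_{\rm loc}$ in place of $g_{\rm sdp}$.*

Part (a) charges only the semidefinite gap, although $\nu$ need not be semidefinite. The proof is in Appendix B.

### 4.3 Repeated Rounding

We measure progress by the amount of correlation that has no global explanation.

**Definition 4.** A pseudomarginal has *defect at most $\rho$* if its shadows can be written as $Z_v=G_v+W_v$, where:

- $(G_v)$ is one centered Gaussian family over all variables;
- on each arc, $(W_v)_{v\in a}$ is a centered Gaussian family independent of $G$;
- for distinct $u,v\in a$, nonconstant linear functions of $W_u$ and $W_v$ have correlation at most $\rho$.

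The law of $W_v$ does not depend on the arc. Hence defect zero is the same as being semidefinite.

**Lemma 2.** *Suppose $\nu$ has defect at most $\rho$, and let $\nu'$ be any rounding of $\nu$.*

*(a) The defect of $\nu'$ is at most $\rho-\rho(1-\rho)/q^2$.*

*(b) If $\rho\le1/(2r)$, some joint distribution $\mu$ has $\mathrm{TV}(\mu_a,\nu'_a)\le qr^2\rho$ for every arc.*

The reason for (a) is that only linear functions preserve an imperfect Gaussian correlation, and a function with $q$ values is far from linear. The proof is in Appendix C.

## 5 RESULTS

### 5.1 The Best Polynomial-Time Approximation

Our NP-hardness statements use the Unique Games theorem (OpenAI, 2026), stated in Appendix D. A reader who prefers not to rely on that preprint can read them as conditional on the conjecture of Khot (2002).

**Theorem 1 (Optimal approximation).** *Let $\Gamma$ be any language.*

*(a) For each $\varepsilon>0$, an algorithm running in expected polynomial time takes a normalized PDG over $\Gamma$ and returns a number $\ell$ and a BN $\mu$ with*

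$$\ell\le\langle\!\langle\mathcal M\rangle\!\rangle\le\mathrm{Inc}(\mu)\le\ell+g_{\rm sdp}+\varepsilon.$$

*The in-degree and treewidth of the BN are bounded in terms of $\Gamma$ and $\varepsilon$.*

*(b) For every $0<w<g_{\rm sdp}$ there is a $c$ such that it is NP-hard to distinguish $\langle\!\langle\mathcal M\rangle\!\rangle\le c$ from $\langle\!\langle\mathcal M\rangle\!\rangle\ge c+w$ for normalized PDGs over $\Gamma$.*

Incompatibility can be estimated from samples. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method that outputs an efficient sampler can guarantee an error below $g_{\rm sdp}$, whatever its architecture or training rule.

**Theorem 2 (Local calibration is nearly optimal).** *For every language with $g_{\rm loc}>0$,*

$$\frac{g_{\rm loc}}{12\,q^2\log(4qrL/g_{\rm loc})}\ \le\ g_{\rm sdp}\ \le\ g_{\rm loc}.$$

For general convex costs the logarithm is necessary (Appendix C.3). Theorem 2 shows in particular that the two gaps vanish together. With Theorem 1, this gives the following.

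**Corollary 3 (Dichotomy).** *Let $\Gamma$ be any language.*

- *If $g_{\rm loc}=0$, then inconsistency over $\Gamma$ equals $\mathrm{loc}(\mathcal M)$. It can be computed to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.*
- *Otherwise, for some $\varepsilon_0>0$, it is NP-hard to approximate the inconsistency of normalized PDGs over $\Gamma$ within $\varepsilon_0$.*

Theorem 1 is proved in Appendices B and D, and Theorem 2 in Appendix C.

### 5.2 Which Beliefs Are Tractable

Let $\Gamma^+$ be $\Gamma$ together with all strictly positive unary beliefs. Call it *locally exact* if $\mathrm{loc}(\mathcal M)=\langle\!\langle\mathcal M\rangle\!\rangle$ for every PDG built from it. If it is not, Corollary 3 shows that some finite subset is hard to approximate. The *table* of a two-variable belief means $\mathbb P(y\mid x)$ or $\mathbb P(x,y)$, as appropriate.

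**Theorem 4 (Classification).** *Let $\Gamma$ have one sort, with domain $\mathcal V$. Then $\Gamma^+$ is locally exact if and only if one of the following holds.*

*(a) Every belief has the form $\mathbb P(t\mid s)=\prod_jQ_j(t_j)$.*

*(b) There are $E\subset\mathcal V$ and $\theta>1$ such that every non-unary belief has exactly two variables and a table of the form*

$$h(x)\,h'(y)\,\theta^{\mathbf 1_E(x)\mathbf 1_E(y)}.$$

*The positive functions $h,h'$ may vary between beliefs, but $E$ and $\theta$ may not.*

For example, take binary variables with arbitrary priors and any number of beliefs of the form "$Y$ copies $X$ with probability $0.9$." Inconsistency is then computable in polynomial time on every graph. Allowing a second reliability, say $0.8$, makes it NP-hard to approximate. Every nontrivial symmetric noisy channel on three values is hard as well.

With several sorts, the tractable side contains an open set of interactions.

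**Theorem 5 (Weak interactions between sorts).** *Suppose every non-unary belief joins two variables of different sorts $\sigma<\tau$ and has table $h(x)h'(y)e^{J_{\sigma\tau}(x,y)}$, where $J_{\sigma\tau}$ depends only on the sorts. If $q\sum_{\sigma<\tau}\|J_{\sigma\tau}\|_\infty\le1/72$, then $\Gamma^+$ is locally exact.*

Unlike the usual weak-dependence conditions for inference, this one does not involve the degree of the graph. Theorems 4 and 5 are proved in Appendix E.

## 6 CONCLUSION

When the hypergraph is unrestricted, the difficulty of measuring inconsistency is governed by the gap of the local relaxation. Sparse Bayesian networks attain the best guarantee available to any efficient method.

Our guarantees are worst-case and additive, and they assume positive beliefs. The constants in Lemma 1 grow very rapidly with $1/\varepsilon$, so the rounding is not a practical replacement for gradient methods. We leave open the treatment of hard constraints and structural beliefs, and whether the logarithm in Theorem 2 is needed for relative-entropy costs.

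## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been formally verified.

## A EXTENDED RELATED WORK

**Linear costs.** A linear objective is minimized at a single assignment, which gives a valued constraint satisfaction problem. Corollary 3 then recovers the dichotomy of Thapper & Živný (2016), although their NP-hardness proof does not need Unique Games. Their theorem does not transfer to PDGs by linearization. The languages of Theorem 4(b) are tractable even though the tangents of their costs include Max-Cut.

**From relaxation gaps to hardness.** Khot & Saket (2015) turn linear programming gaps into hardness with a multiplicative loss of order $r^3\log q$ in the optimum. This gives no conclusion when the relaxed and true values are close. Ghosh & Tulsiani (2016) transfer such gaps to linear programming hierarchies. Theorems 1 and 2 apply to arbitrarily small additive gaps and to all polynomial-time algorithms.

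**Correlation decay.** Brown-Cohen & Raghavendra (2015) show that repeatedly applying transitive-symmetric operations removes correlations, and use this to design minimization algorithms. We apply the same principle to Gaussian roundings, with a rate that is independent of the marginals. This uniformity gives the logarithmic bound.

**Succinct beliefs.** Emerson (2026) studies compatibility for succinctly encoded conditionals. Our beliefs are explicit tables of bounded size.

## B ROUNDING

### B.1 Proof of Lemma 1

We use the variable-folding method of Raghavendra & Steurer (2009). Choose $\eta$ small, then $\zeta$ small, then $R\ge q$ and $K\ge r$ large, all in terms of $\Gamma,\alpha,\varepsilon$. Constants in $O(\cdot)$ depend only on $q$ and $r$.

**Types.** For each sort, the set of pairs $(\pi,U)$ with $\pi\in\Delta\mathcal V$, $U\in\mathbb R^{\mathcal V\times R}$ and $UU^\top=\Sigma(\pi)$ is compact. Fix a finite $\zeta$-net in it, and call the net points *types*. Give $v$ the type $(\tilde\pi_v,U_v)$ of its sort nearest to $(\pi_v,\mathbf Z_v/\sqrt R)$.

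Fix an arc $a$. By Chebyshev's inequality, with probability at least $1-\eta$, every matrix $\mathbf Z_u\mathbf Z_v^\top/R$ with $u,v\in a$ is entrywise within $\zeta^2$ of its mean. The required $R$ is uniform in $\nu$.

On this event, write $\mathbf Z_v/\sqrt R=\hat\Sigma^{1/2}Q$, where $\hat\Sigma=\mathbf Z_v\mathbf Z_v^\top/R$ and $QQ^\top=I$. The pair $(\pi_v,\Sigma(\pi_v)^{1/2}Q)$ lies in the compact set. It is within $O(\zeta)$ of $(\pi_v,\mathbf Z_v/\sqrt R)$, because the matrix square root is $\frac12$-Hölder. Hence

$$\tilde\pi_v=\pi_v+O(\zeta),\qquad U_uU_v^\top=\operatorname{Cov}(Z_u,Z_v)+O(\zeta)\qquad(u,v\in a).\tag{2}$$

Call a tuple of types *good for $a$* if it satisfies (2).

**Repair.** Fix a good tuple. Since $U_v^\top\mathbf 1=0$, the table $\tilde\pi_u\tilde\pi_v^\top+U_uU_v^\top$ has margins $\tilde\pi_u$ and $\tilde\pi_v$. One- and two-variable tables that agree in this way are always the marginals of a signed measure: use inclusion–exclusion, with the other coordinates uniform. This construction is linear. Applying it to the differences from the marginals of $\nu_a$ gives a signed measure $\tilde\nu=\nu_a+O(\zeta)$ with exactly these tables as marginals. For $\zeta$ small relative to $\alpha$, it is a probability distribution.

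**Folding.** Build a PDG $\mathcal M'$ with $K$ variables of each type. For each arc $a$ and each good tuple of types, occurring with probability $p$, place $\mathbb P_a$ on every tuple of distinct variables with those types. Divide confidence $\beta_ap$ evenly among these arcs. The total confidence is at most $1$.

Give each new arc its repaired distribution $\tilde\nu$. This pseudomarginal is semidefinite: a variable of type $(\tilde\pi,U)$ receives the Gaussian $U\xi$, for one common $\xi\sim\mathcal N(0,I_R)$. By (1) and the definition of $g_{\rm sdp}$,

$$\langle\!\langle\mathcal M'\rangle\!\rangle\le\mathrm{Inc}(\nu)+O(L\sqrt\zeta)+g_{\rm sdp}.$$

**Part (a).** Let $Y$ be an assignment drawn from an optimal distribution for $\mathcal M'$. Each original variable independently picks one of the $K$ variables of its type, uniformly, and copies its value in $Y$. This defines a rounding.

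Given a good tuple of types, the picks on an arc are distinct except with probability at most $r^2/K$. Given that they are distinct, the arc's distribution is the average of the marginals of $Y$ over the corresponding arcs of $\mathcal M'$. Convexity and (1) therefore give

$$\sum_a\beta_a\,\mathbb E\,\varphi_a\big(\text{law of }X_a\text{ given the types}\big)\le\langle\!\langle\mathcal M'\rangle\!\rangle+Lr/\sqrt K+L\eta.\tag{3}$$

By convexity again, the left side bounds the cost of the rounding.

**Part (b).** Now all the $\mathbf Z_v$ can be sampled together. Resample until the arcs with bad tuples have total confidence at most $2\eta$. Each attempt succeeds with probability at least $\frac12$. Build $\mathcal M'$ from the realized types. It has boundedly many variables, so grid search finds a nearly optimal $Y$ in polynomial time. With the types fixed, copying defines a joint distribution in which the variables are independent given $Y$. It satisfies (3), with $2\eta$ in place of $\eta$ and an arbitrarily small grid error.

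It remains to remove the latent variable. The value of $Y$ can be encoded in a bounded number $k$ of bits. Among the $n$ original variables, take the $k$ of least incident confidence. Join them by a complete DAG, let them encode $Y$, and make them the parents of all other variables. This affects arcs of total confidence at most $kr/n$, so it costs at most $Lkr/n$. If $n<k$ or this cost exceeds $\varepsilon/2$, then $n$ is bounded, and we instead solve $\mathcal M$ by grid search over a complete DAG.

**Part (c).** Omit the matrices $U$ from the types, and repair only the single-variable marginals. Every tuple is good. The folded pseudomarginal need not be semidefinite, so $g_{\rm loc}$ replaces $g_{\rm sdp}$. ∎

### B.2 Proof of Theorem 1(a)

We first note that mixing with the uniform pseudomarginal does not increase the defect. If the uniform part has weight $t$, the new covariance on an arc is the sum of three terms:

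- $1-t$ times the old covariance;
- a positive semidefinite block-diagonal matrix;
- the restriction of $t(1-t)dd^\top$, where $d=(\pi_v-\text{uniform})_v$.

Assign the second term to $W$ and the third to $G$. By (1), mixing costs at most $L\sqrt t$, and it makes all entries at least $tq^{-r}$.

Now compute a nearly optimal semidefinite pseudomarginal, and let $\ell$ be its cost minus the solver's tolerance. Mix with a small fixed $t$ and apply Lemma 1(b). ∎

## C REPEATED ROUNDING

### C.1 Proof of Lemma 2

We use a standard consequence of Mehler's formula. Let $\xi,\xi'$ be jointly Gaussian standard vectors whose cross-covariance has operator norm at most $\rho$. Let $F(\xi)$ and $F'(\xi')$ have mean zero and variance one, with degree-$k$ Hermite components $F_k$ and $F'_k$. Then

$$\mathbb E FF'\le\sum_{k\ge1}\rho^k\|F_k\|\|F'_k\|\le\rho^2+(\rho-\rho^2)\|F_1\|\|F'_1\|.\tag{4}$$

In particular, $\mathbb EFF'\le\rho$.

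Suppose $F$ takes at most $q$ values. Write $F_1=\|F_1\|N$, where $N$ is a standard Gaussian linear form in $\xi$. Gaussians maximize entropy for a given variance, so

$$\log q\ge I(N;F)\ge-\tfrac12\log\mathbb E\operatorname{Var}(N\mid F).$$

Hence $\|F_1\|^2=(\mathbb EFN)^2\le\operatorname{Var}\mathbb E[N\mid F]\le1-q^{-2}$. If both functions take at most $q$ values, (4) becomes

$$\mathbb EFF'\le\rho':=\rho-\rho(1-\rho)/q^2.\tag{5}$$

**Part (a).** Realize the rounding as $\mathbf Z_v=\mathbf G_v+\mathbf W_v$, using the same $R$ copies of $G$ on every arc. Put $\Lambda=(Y,\mathbf G)$. The conditional law $\pi_v^\Lambda$ of $X_v$ does not depend on the arc.

Given $\Lambda$, the value $X_v$ is a function of $\mathbf W_v$ and private randomness, which we take to be one more independent Gaussian. After whitening these inputs, (5) shows that functions of $X_u$ and $X_v$ have conditional correlation at most $\rho'$.

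By the law of total covariance, the covariance of the one-hot encodings on an arc has two parts. The first is the covariance of the vectors $\pi_v^\Lambda$. It is defined over all variables and supplies the new $G$. The second is the expected conditional covariance, which supplies the new $W$. Its correlations are at most $\rho'$ by Cauchy–Schwarz.

**Part (b).** Fix $\Lambda$, an arc, a variable $v$ in it, and a set $I$ of its other variables. After whitening each $\mathbf W_u$, the covariance of $\mathbf W_I$ is at least $1-r\rho\ge\frac12$ times the identity. Its cross-covariance with $\mathbf W_v$ has norm at most $\rho\sqrt r$. By (4), functions of $X_v$ and $X_I$ have correlation at most $\rho\sqrt{2r}$. So the law of $(X_v,X_I)$ differs from the product of its two marginals, in total variation, by

$$\sum_x\max_E\big|\operatorname{Cov}(\mathbf 1_{X_v=x},\mathbf 1_{X_I\in E})\big|\le q\rho\sqrt{2r}/4.$$

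Separating the variables one at a time shows that the conditional arc law is within $qr^2\rho$ of $\bigotimes_{v\in a}\pi_v^\Lambda$. Take $\mu=\mathbb E_\Lambda\bigotimes_v\pi_v^\Lambda$. ∎

### C.2 Proof of Theorem 2

The upper bound is immediate. For the lower bound, take a normalized $\mathcal M$ with $h=\langle\!\langle\mathcal M\rangle\!\rangle-\mathrm{loc}(\mathcal M)>0$. Note that $h\le L$, and put $\eta=(h/4L)^2$.

Starting from an optimal pseudomarginal, replace each $\nu_a$ by $(1-\eta)\nu_a+\eta\bigotimes_{v\in a}\pi_v$. This raises the cost by at most $h/4$. It preserves the $\pi_v$ and multiplies cross-covariances by $1-\eta$. So the defect is at most $1-\eta$, with $G=0$.

Now repeat the following step: mix with a little of the uniform pseudomarginal, as in Appendix B.2, and apply Lemma 1(a). For any $\varepsilon>0$, each step can be made to cost at most $g_{\rm sdp}+\varepsilon$. With $\kappa=q^{-2}$, Lemma 2(a) replaces a defect bound $\rho$ by $\rho'$, where

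$$\frac{\rho'}{1-\rho'}=\frac{\rho}{1-\rho}\left(1-\frac{\kappa}{1+\kappa\rho}\right)\le\frac1{1+\kappa}\cdot\frac\rho{1-\rho}.$$

This ratio starts below $1/\eta$. After $k=\lceil(q^2+1)\log(qr^2/\eta^2)\rceil$ steps, the defect is therefore at most $\eta/(qr^2)$.

Take one more step. By Lemma 2(b), the result is within $\eta$ of a joint distribution on every arc. Passing to that distribution costs at most $h/4$. Thus

$$h\le h/2+(k+1)(g_{\rm sdp}+\varepsilon).$$

Since $qr^2/\eta^2\le(4qrL/h)^4$ and $q\ge2$, we have $k+1\le6q^2\log(4qrL/h)$. Let $\varepsilon\to0$ and then $h\to g_{\rm loc}$. ∎

### C.3 The Logarithm Is Necessary for Convex Costs

Fix a small $s>0$. Let $\psi(t)=s\log(1/t)$ on $[s,1]$, extended to $[-1,s]$ with slope $-1$. On pairs of $\pm1$ variables, use the two convex costs $\psi(\pm\mathbb E[XY])$. They satisfy (1) with an absolute constant $L$.

Place these costs with equal weights on the complete bipartite graph $K_{n,n}$, with signs from a Hadamard matrix. The local value is $0$. Every joint distribution has average signed correlation at most $n^{-1/2}$. Convexity gives $g_{\rm loc}\ge s\log(1/s)$.

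A semidefinite pseudomarginal represents the moments $\mathbb E[XY]$ as inner products of unit vectors. Hyperplane rounding (Goemans & Williamson, 1995) changes a signed correlation $t$ to $\frac2\pi\arcsin t$. This is at least $t$ for $t\le0$, and at least $2t/\pi$ for $t>0$. Since $|\psi'(t)|\le s/t$ for $t>0$, we get $g_{\rm sdp}\le s\log(\pi/2)$.

## D HARDNESS

### D.1 External Results

A *unique game* is a distribution on the edges $(p,w)$ of a bipartite graph, with a permutation $\sigma_{pw}$ of $[m]$ on each edge. A labeling $\lambda$ satisfies the edge if $\lambda(p)=\sigma_{pw}(\lambda(w))$. The value of the game is the largest probability with which a labeling satisfies a random edge.

**Unique Games theorem** (OpenAI, 2026). *For every $\zeta>0$ there is an $m$ such that it is NP-hard to distinguish games of value at least $1-\zeta$ from games of value at most $\zeta$.*

For a vector-valued function $F$ on a product probability space $\Omega^m$, let $\operatorname{Inf}_iF$ be its expected variance in coordinate $i$, summed over components. Let $\mathsf T_\gamma F$ be its average after resampling each coordinate independently with probability $\gamma$. Influence is convex in $F$. If $\|F\|_2\le1$ pointwise, then $\sum_i\operatorname{Inf}_i\mathsf T_\gamma F\le1/\gamma$.

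**Invariance principle** (Mossel et al., 2010; Isaksson & Mossel, 2012, Section 3). *Fix a finite probability space $\Omega$, numbers $\gamma,\eta>0$, and a Lipschitz function $\Psi:\mathbb R^k\to\mathbb R$. There is a $\tau>0$ with the following property for all $m$. Let $F:\Omega^m\to[0,1]^k$ satisfy $\max_i\operatorname{Inf}_i\mathsf T_\gamma F\le\tau$. Expand $\mathsf T_\gamma F$ multilinearly in an orthonormal basis of $L^2(\Omega)$ containing the constant $1$. Replacing the nonconstant basis functions by independent standard Gaussians changes $\mathbb E\Psi(\mathsf T_\gamma F)$ by at most $\eta$.*

### D.2 Proof of Theorem 1(b)

We follow Raghavendra (2008), with the decoding argument of Khot et al. (2007). Convex costs require one change. A good solution must reproduce the desired distribution on individual arcs, and not only on average over arcs. We arrange this by storing $K$ samples in each coordinate.

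Fix a normalized PDG $\mathcal M_0$ with $n_0$ variables and an optimal semidefinite pseudomarginal $\nu$. It suffices to show that, for every $\varepsilon>0$, it is NP-hard to distinguish inconsistency at most $\mathrm{Inc}(\nu)+\varepsilon$ from inconsistency at least $\langle\!\langle\mathcal M_0\rangle\!\rangle-\varepsilon$. We choose $K$ large and $\gamma,\eta$ small, then $\tau$, and finally $\zeta$.

**Construction.** Let $\Omega_v$ be the support of $\pi_v^{\otimes K}$, with that measure. Given a unique game, create a variable $(w,v,x)$ with the sort of $v$, for every right vertex $w$ and every $x\in\Omega_v^m$. Generate an arc by the following experiment, and use its probability as its confidence.

1. Draw an arc $a$ with probability $\beta_a$, and a left vertex $p$.
2. Independently for each $v\in a$, draw a neighbor $w_v$ of $p$ from the conditional edge distribution.
3. Draw $(x_v)_{v\in a}$, with $x_v\in\Omega_v^m$, from $(\nu_a^{\otimes K})^{\otimes m}$.
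4. Independently resample each of the $m$ coordinates of each $x_v$ with probability $\gamma$, obtaining $x'_v$.
5. Place $\mathbb P_a$ on the variables $(w_v,v,x'_v\circ\sigma_{pw_v})$.

The variables of each arc are distinct, and the PDG has polynomial size. The probabilities that do not come from the game are fixed constants. By (1), they can be replaced by nearby rationals with negligible effect.

**Completeness.** Suppose $\lambda$ satisfies a $1-\zeta$ fraction of the edges. Draw one uniform $k\in[K]$, and give $(w,v,x)$ the $k$-th entry of $x_{\lambda(w)}$.

With probability at least $1-r(\zeta+\gamma)$ in the experiment, all the chosen edges are satisfied and coordinate $\lambda(p)$ is never resampled. The marginal on the generated arc is then the empirical distribution of the $K$ samples in that coordinate. The expected distance of this empirical distribution from $\nu_a$ is at most $\sqrt{q^r/K}$. So the incompatibility is at most

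$$\mathrm{Inc}(\nu)+L(q^r/K)^{1/4}+Lr(\zeta+\gamma).$$

**Soundness.** Suppose the game has value at most $\zeta$. Fix an assignment $A$ to the new variables. Let $F_{w,v}(x)$ be the one-hot encoding of $A(w,v,x)$, and put

$$H_{p,v}=\mathsf T_\gamma\,\mathbb E_{w\mid p}\big[F_{w,v}(\,\cdot\circ\sigma_{pw})\big].$$

On a random arc derived from $a$, the values assigned by $A$ have distribution

$$\bar\nu_a^A=\mathbb E_p\,\mathbb E_x\bigotimes_{v\in a}H_{p,v}(x_v).$$

Call $p$ *marked* if $\operatorname{Inf}_iH_{p,v}>\tau$ for some $i$ and $v$, and label it with such an $i$. For each $w$, list the coordinates at which some $\mathsf T_\gamma F_{w,v}$ has influence at least $\tau/2$. The list has at most $2n_0/(\gamma\tau)$ entries. Label $w$ with a uniform entry, if there is one.

By convexity of influence, at least a $\tau/2$ fraction of the neighbors of a marked $p$ list $\sigma_{pw}^{-1}(i)$. The bound on the game's value thus gives

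$$\Pr(p\text{ is marked})\le4n_0\zeta/(\gamma\tau^2)\le\eta.$$

We next construct one Gaussian family that works for all arcs of $\mathcal M_0$. Let $(Z_v)$ witness that $\nu$ is semidefinite, and set $b_{v,d}=\pi_v(d)+Z_v(d)$, viewed as a vector in $L^2$. For $u,v$ in a common arc,

$$\langle b_{u,d},b_{v,d'}\rangle=\nu_a(X_u=d,\ X_v=d').$$

Hence the maps $f\mapsto\sum_{y\in\Omega_v}f(y)\bigotimes_{k=1}^Kb_{v,y_k}$ embed all the spaces $L^2(\Omega_v)$ in one Euclidean space, and preserve inner products within each arc. Pair the images of orthonormal bases of mean-zero functions with a standard Gaussian vector. Take $m$ independent copies of the resulting family.

For unmarked $p$, substitute these Gaussians into the multilinear expansion of each $H_{p,v}$. Project the result onto $\Delta\mathcal V_v$, and sample the variables independently from these projections. This defines a joint distribution $\mu^{A,p}$ for $\mathcal M_0$.

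On each arc, apply the invariance principle with measure $\nu_a^{\otimes K}$, taking $\Psi$ to be a product of one coordinate of each projection. These finitely many functions $\Psi$ are Lipschitz. For small enough $\tau$, the marginal $\mu_a^{A,p}$ is therefore within $\eta$ of $\mathbb E_x\bigotimes_vH_{p,v}(x_v)$ in total variation. For marked $p$, let $\mu^{A,p}$ be uniform.

Finally, let $\mu$ be any joint distribution for the new PDG, and put $\mu^0=\mathbb E_{A\sim\mu}\mathbb E_p\,\mu^{A,p}$. Then $\mu^0_a$ is within $2\eta$ of $\mathbb E_A\bar\nu_a^A$. By convexity and (1),

$$\mathrm{Inc}(\mu)\ge\sum_a\beta_a\varphi_a\big(\mathbb E_A\bar\nu_a^A\big)\ge\langle\!\langle\mathcal M_0\rangle\!\rangle-L\sqrt{2\eta}.\qquad∎$$

## E TRACTABLE LANGUAGES

Call an arc distribution an *optimal coupling* if it minimizes $\varphi_a$ among distributions with the same single-variable marginals. To prove local exactness, it suffices to realize any given marginals $(\pi_v)$ by a joint distribution that couples every arc optimally.

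A *slice* of a cpd is the positive matrix $K(x,y)$ obtained by fixing all but two arguments, at least one of the two being a target. If the fixed arguments have point-mass marginals, the cost is $\sum\nu\log(\nu/K)$ plus a function of the marginals. By Sinkhorn (1967), there is a coupling of the form

$$\nu^*(x,y)=c(x)\,c'(y)\,K(x,y)\tag{6}$$

with $c,c'$ positive on the supports of the marginals. Any other coupling $\nu$ costs exactly $\boldsymbol D(\nu\|\nu^*)$ more. So (6) characterizes the unique optimal coupling.

### E.1 Sufficiency in Theorem 4

In case (a), the product of the marginals is optimal, since $\mathrm H(T\mid S)\le\sum_j\mathrm H(T_j)$.

For case (b), we need bits whose pairwise laws all belong to the family of Plackett (1965). We build them with the min–max operation that Dolati & Úbeda-Flores (2009) use for copulas.

**Lemma 3.** *For any $\theta\ge1$ and any means $p_1,\dots,p_n$, some distribution on $\{0,1\}^n$ has those means and satisfies $P_{11}P_{00}=\theta P_{10}P_{01}$ for every pair marginal $P$.*

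*Proof.* Define a continuous map from the distributions with these means to themselves. With probability $1/\theta$, output independent bits. Otherwise, draw two independent samples from the input distribution, and output their coordinatewise minimum or maximum, each with probability $\frac12$.

The second operation preserves the means and increases $P_{11}$ by $P_{10}P_{01}$. At a fixed point, which exists by Brouwer's theorem, the covariance $c$ of each pair therefore satisfies $c=(1-1/\theta)(c+P_{10}P_{01})$. The claim follows from $c=P_{11}P_{00}-P_{10}P_{01}$. ∎

Apply the lemma with $p_v=\pi_v(E)$. Then draw each $X_v$ independently from $\pi_v$, conditioned on $\mathbf 1_E(X_v)$ being its bit. If two bits are both nonconstant, their table is positive and has odds ratio $\theta$. If one is constant, the interaction depends on at most one variable. In either case the pair has the form (6). ∎

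### E.2 Necessity in Theorem 4

Assume that $\Gamma^+$ is locally exact and has a non-unary belief.

**Step 1: Marginals can be prescribed.** Take any arcs over $\Gamma$, with confidence $1$, and any marginals $(\pi_v)$. Let $s$ be the total cost of their separate optimal couplings. Add the unary beliefs $(1-k^{-2})\pi_v+k^{-2}\cdot\text{uniform}$, each with confidence $k$.

As $k\to\infty$, the local value is at most $s+o(1)$, and hence so is the inconsistency. A limit point of optimal joint distributions has marginals $\pi_v$, by Pinsker's inequality, and costs at most $s$ on the original arcs. It therefore couples every arc optimally.

**Step 2: There is one interaction.** Place two slices, in either orientation, on the same pair of uniform variables. By Step 1 their optimal couplings coincide. So all slices and their transposes agree up to row and column scaling. On vectors whose entries sum to zero, they define the same symmetric bilinear form

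$$J(e,e')=\tfrac14\sum_{x,y}e(x)\,e'(y)\log K(x,y).$$

Call $e=\mathbf 1_x-\mathbf 1_{x'}$, for $x\ne x'$, a *difference*. Associate with it a variable that is uniform on $\{x,x'\}$, read as a sign. By (6), two such variables joined by a slice have correlation $\tanh J(e,e')$.

Take $k$ variables for each difference, join all pairs, and apply Step 1. As $k\to\infty$, the covariance matrix of the group averages tends to

$$M=\big(\tanh J(e,e')\big)_{e,e'}.$$

Hence $M$ is positive semidefinite. In particular $J(e,e)\ge0$, with equality only if $J(e,\cdot)=0$. Call $x$ and $x'$ equivalent if $J(\mathbf 1_x-\mathbf 1_{x'},\cdot)=0$.

**Step 3: There are at most two equivalence classes.** Three inequivalent values would give differences with $e_1+e_2+e_3=0$ and $J(e_i,e_i)>0$. By bilinearity and the addition formula for $\tanh$, the corresponding submatrix of $M$ is

$$\begin{pmatrix}\frac{B+C}{1+BC}&-C&-B\\[2pt]-C&\frac{A+C}{1+AC}&-A\\[2pt]-B&-A&\frac{A+B}{1+AB}\end{pmatrix},$$

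where $A,B,C\in(-1,1)$ have positive pairwise sums. Relabel so that $C$ is the smallest. Then $A,B>0$.

Let $N$ be $A+B$ times the Schur complement of the last diagonal entry, and put $z=AB+BC+CA$. Direct expansion gives

$$N_{11}=\frac{1-B^2}{1+BC}\,(z+AB^2C),\qquad N_{22}=\frac{1-A^2}{1+AC}\,(z+A^2BC),\qquad N_{12}=-(z+A^2B^2).$$

Both fractions lie strictly between $0$ and $1$. Since $N\succeq0$, the numbers $z+AB^2C$ and $z+A^2BC$ are nonnegative. Since $C\le A,B$, each is at most $z+A^2B^2$. This last number is positive: that is clear if $C>0$, and otherwise it strictly exceeds $z+AB^2C$. Therefore $N_{11}N_{22}<N_{12}^2$, a contradiction.

**Step 4: One class gives (a).** Here $J=0$. The change in $\log\mathbb P$ caused by changing one target is then independent of every other argument. So $\mathbb P(t\mid s)=c(s)\prod_jQ_j(t_j)$, and normalization makes $c$ constant.

**Step 5: Two classes give (b).** Let $E$ be one class. Every slice has the form in (b), with $\theta=e^{4J(e,e)}>1$ for a difference $e$ across the classes. It remains to exclude a belief with three or more arguments.

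Given such a belief, fix all but three arguments, leaving at least one target free. Take three variables that are uniform on one value in $E$ and one value outside it, and read them as bits. Place the belief on them in all six orders, and place a slice on each pair. Step 1 gives a joint law $\mu$ that is optimal for all these arcs. In particular, every pair has odds ratio $\theta$.

Consider one of the six arcs. The marginals are interior, so there are finite Lagrange multipliers $\lambda_j$ such that $\mu$ minimizes $\varphi_a(\nu)-\sum_j\lambda_j\mathbb E_\nu X_j$ over all laws on the three bits. For each source value of positive probability, it follows that

$$\mu(t\mid s)\propto\mathbb P(t\mid s)\prod_{j\text{ a free target}}e^{\lambda_jt_j}.$$

Each bit is a target in some order. So, whenever the values of the other two bits have positive probability, the conditional odds of bit $j$ are $c_j\theta^{\sum_{i\ne j}x_i}$ for a constant $c_j\in(0,\infty)$. The support is thus closed under flipping any bit, and

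$$\mu(x)\propto c_1^{x_1}c_2^{x_2}c_3^{x_3}\,\theta^{x_1x_2+x_1x_3+x_2x_3}.$$

Summing out $x_3$ gives the first two bits odds ratio

$$\theta\,\frac{(1+c_3)(1+c_3\theta^2)}{(1+c_3\theta)^2}=\theta\left(1+\frac{c_3(\theta-1)^2}{(1+c_3\theta)^2}\right)>\theta,$$

a contradiction. ∎

### E.3 Proof of Theorem 5

Fix marginals $(\pi_v)$ and sorts $\sigma<\tau$. Consider matrices with rows $(u,x)$, for variables $u$ of sort $\sigma$, and columns $(v,y)$, for variables $v$ of sort $\tau$. Define

$$\|H\|=\min\Big\{\sum_i\lambda_i:\ H=\sum_i\lambda_i\,f_i\otimes f'_i,\ \ \lambda_i\ge0,\ \ \|f_i\|_\infty,\|f'_i\|_\infty\le1\Big\}.$$

This norm is submultiplicative under entrywise products. Regard $J=J_{\sigma\tau}$ as such a matrix. Splitting it by the value of $x$ gives $\|J\|\le q\|J\|_\infty$.

Let $\mathsf C$ center each $(u,v)$ block in $x$ under $\pi_u$ and in $y$ under $\pi_v$. This is a projection of norm at most $4$. With the logarithm taken entrywise, consider the map

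$$H\mapsto\mathsf C\big(J+H-\log(1+H)\big)$$

on the ball of radius $t=8\|J\|\le1/9$. The power series of the logarithm shows that its Lipschitz constant is at most $4t/(1-t)\le\frac12$. The image of $0$ has norm at most $t/2$. So the map has a fixed point $H$ in the ball.

The fixed point satisfies $\mathsf CH=H$ and $\mathsf C(J-\log(1+H))=0$. The first identity makes $\pi_u(x)\pi_v(y)(1+H)$ a coupling of $\pi_u$ and $\pi_v$. The second gives it the form (6), so it is optimal.

Centering an expansion of $H$ and rescaling gives $H=\sum_i\lambda_if_i\otimes f'_i$ with $\sum_i\lambda_i\le32\|J\|$. Here each $f_i(u,\cdot)$ and $f'_i(v,\cdot)$ has mean zero and is bounded by $1$. Over all pairs of sorts, these coefficients sum to less than $1$.

Choose one term $i$ with probability $\lambda_i$, or no term with the remaining probability, and draw a uniform sign $\xi$. Draw the variables of that term's two sorts independently from $\pi_u(1+\xi f_i)$ and $\pi_v(1+\xi f'_i)$. Draw all other variables independently from their marginals. Averaging over $i$ and $\xi$ gives the optimal coupling for every pair of variables of different sorts. ∎
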